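# A Short Proof of the Linear-Time Bound for the Complex Uniform CDT Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a nonconvex Hermitian quadratic function over the intersection of the unit ball of $\mathbb C^n$ with a second ball, where the two balls meet and are not nested. Xu, Ma and Yang showed that a feasible $\epsilon$-optimal point can be found, with probability at least $1-\delta$, in $O(m\sqrt{\rho/\epsilon}\,\log(n/\delta))$ arithmetic operations. Here $\rho$ bounds the norm of the matrix and $m\ge n$ bounds its number of nonzero entries. We give a short proof of this theorem from the same two standard tools, the Lanczos method and Nesterov's accelerated gradient method. First, one inequality along a chord of the feasible set gives the hidden convexity, the effect of an inexact eigenvalue and the recovery of a solution. Then we cut the feasible set into two caps, on which each gradient step is explicit. No lifted variable and no KKT system are needed.

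**Keywords:** complex uniform CDT subproblem; hidden convexity; chord inequality; accelerated gradient method; linear-time algorithm

**MSC:** 90C20; 90C25; 90C26

## 1. Introduction

Quadratic problems are often easier over the complex field than over the reals, because a vector can be multiplied by a phase without changing any Hermitian form. This paper applies that fact to the complex uniform Celis–Dennis–Tapia (CDT) subproblem

$$
\begin{aligned}
\text{UCDT}\qquad \min_{w\in\mathbb C^n}\quad & f(w)=w^HAw+2\mathcal R(b^Hw)\\
\text{s.t.}\quad & q_1(w)=\|w\|^2-1\le 0,\\
& q_2(w)=\|w\|^2+2\mathcal R(c^Hw)+d\le 0 .
\end{aligned}
$$

The data are $b,c\in\mathbb C^n$, $d\in\mathbb R$ and a Hermitian matrix $A$ with smallest eigenvalue $\lambda_1<0$. We write $\mathcal R$ and $\mathcal I$ for real and imaginary parts and $\operatorname{val}(\cdot)$ for optimal values. Gradients and projections refer to the real inner product $\mathcal R(x^Hy)$. Put

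$$
\Omega_j=\{q_j\le0\},\qquad q=\max\{q_1,q_2\},\qquad \Omega=\Omega_1\cap\Omega_2=\{q\le 0\}.
$$

We work in the setting of Xu, Ma and Yang [1], with Slater's condition weakened to feasibility.

**Assumption 1.** The set $\Omega$ is nonempty.

**Assumption 2.** Neither of the balls $\Omega_1,\Omega_2$ contains the other.

We are given $\rho\ge\|A\|$, and $m\ge n$ bounds the number of nonzero entries of $A$. Time counts arithmetic operations, including square roots. As usual, the factors $\sqrt{\rho/\epsilon}$ and $\log(n/\delta)$ in a running time are read as at least $1$. There is thus no loss in taking $0<\epsilon\le\rho$ and $0<\delta\le 1/2$.

With only one ball, the problem is the trust region subproblem (TRS). Shifting $A$ by its smallest eigenvalue turns TRS into a convex problem; see Flippo and Jansen [2]. Hazan and Koren [3] solved TRS in time linear in $m$. Ho-Nguyen and Kılınç-Karzan [4] and Wang and Xia [5] then did so with one Lanczos computation followed by Nesterov's method. For one general quadratic constraint, Wang and Kılınç-Karzan [6] recover a solution by moving along an approximate eigenvector until the constraint is active.

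The problem with two ellipsoids goes back to [7] and is solvable in polynomial time [8]. For two real balls, Kelly, Ouyang and Yang [9] cut the feasible set into two caps and obtained an exact disjunctive semidefinite formulation. Burer [10] gave an exact formulation without a disjunction. For a ball with linear constraints, the eigenvalue shift remains exact if some eigenvector for $\lambda_1$ is parallel to all the constraint hyperplanes [4,11].

Over the complex field, Beck and Eldar [12] proved strong duality for two quadratic constraints under strict feasibility. The linear-time bound for UCDT is the main result of [1] (Theorem 5 there), and we know of no other proof of it. That proof lifts UCDT to a convex problem with an extra variable, shows that the lifting is exact, and perturbs the eigenvalue. Each gradient step then requires a KKT system with three multipliers. The system is solved in eight subcases, which involve a cubic equation and two polynomial systems in two unknowns.

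Our proof replaces these steps by two lemmas of a few lines each, and it builds on the work above. The shift–Lanczos–Nesterov scheme is that of [4,5], and a maximum of shifted objectives appears in [4]. Rotating an eigenvector to make it orthogonal to $c$ is the idea of [1]. The two caps come from [9], and the closest rounding argument is that of [6]. What we add is twofold. The rounding step is stated for an *arbitrary* unit vector and an *arbitrary* feasible point, so that exactness and error analysis become a single line. The caps are used inside the gradient method, which removes the KKT analysis.

Section 2 proves the chord inequality and the hidden convexity. Section 3 gives the algorithm and the main theorem. Section 4 works out a small example, and Section 5 concludes.

## 2. Hidden Convexity of UCDT

We first compare a feasible point with the two ends of a chord through it. We then use this comparison to pass from a convex problem back to UCDT.

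### 2.1. A Chord Inequality

Every unit vector $u\in\mathbb C^n$ has a unit multiple $v$ with $\mathcal R(c^Hv)=0$, namely

$$
v=u\quad\text{if } c^Hu=0,\qquad v=\frac{i\,(u^Hc)}{|u^Hc|}\,u\quad\text{otherwise}. \tag{1}
$$

This is the only place where the proof needs the complex field.

**Lemma 1.** *Let $u$ be a unit vector, let $\alpha=u^HAu$, and let $x\in\Omega$. With $v$ as in (1) and $\sigma=\mathcal R(x^Hv)$, put*

$$
w_\pm=x+s_\pm v,\qquad s_\pm=-\sigma\pm\sqrt{\sigma^2-q(x)} . \tag{2}
$$

*Then $w_\pm\in\Omega$, and*

$$
\min\{f(w_-),f(w_+)\}\le f(x)-\alpha\,q(x).
$$

**Proof.** Since $\mathcal R(c^Hv)=0$, moving from $x$ to $x+sv$ with $s\in\mathbb R$ adds the same amount to $q_1$ and to $q_2$. Hence

$$
q(x+sv)=q(x)+2\sigma s+s^2 .
$$

As $q(x)\le0$, this quadratic has the real roots $s_-\le0\le s_+$, so $q(w_\pm)=0$. The coefficient of $s^2$ in $f(x+sv)$ is $v^HAv=\alpha$. Therefore $f-\alpha q$ is affine on the segment $[w_-,w_+]$, which contains $x$. Its value at $x$ is at least the smaller of its values at the two ends, and these are $f(w_\pm)$. $\square$

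### 2.2. An Equivalent Convex Programming and Its Approximation

Let $\eta\ge0$, and let $u$ be a unit vector with

$$
\alpha=u^HAu\le\lambda_1+\eta. \tag{3}
$$

Put $\gamma=\eta-\alpha$ and $F_j=f+\gamma q_j$ for $j=1,2$, and consider

$$
(\mathrm C_\eta)\qquad \min_{w\in\Omega}\ F(w)=f(w)+\gamma\,q(w).
$$

**Theorem 1.** *Under (3), the functions $F_1$, $F_2$ and $F$ are convex. If $x\in\Omega$ satisfies $F(x)\le\operatorname{val}(\mathrm C_\eta)+\eta$, then the point $\tilde w\in\{w_-,w_+\}$ with the smaller value of $f$ is feasible, and*

$$
f(\tilde w)\le\operatorname{val}(\mathrm{UCDT})+2\eta .
$$

*Moreover, $\operatorname{val}(\mathrm C_0)=\operatorname{val}(\mathrm{UCDT})$.*

**Proof.** By (3), $\gamma\ge-\lambda_1>0$. So $A+\gamma I\succeq0$, and $F_1$, $F_2$ and $F=\max\{F_1,F_2\}$ are convex. Also $F\le f$ on $\Omega$, and $q\ge q_1\ge-1$. Lemma 1 now shows that $\tilde w\in\Omega$ and

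$$
f(\tilde w)\le f(x)-\alpha q(x)=F(x)-\eta\,q(x)\le\operatorname{val}(\mathrm C_\eta)+2\eta\le\operatorname{val}(\mathrm{UCDT})+2\eta. \tag{4}
$$

For $\eta=0$, take $x$ to be a minimizer of $F$ on $\Omega$. Since $\tilde w$ is feasible, equality holds throughout (4). $\square$

A vector satisfying (3) is supplied by the Lanczos method.

**Theorem 2** ([13]; see Lemma 8 in the arXiv version of [3]). *Let $M$ be a real symmetric matrix of order $\ell$ with $\|M\|\le\rho$ and at most $N$ nonzero entries, where $N\ge \ell$. Given $0<\eta\le\rho$ and $0<\delta\le1/2$, the Lanczos method with a random start runs in time $O(N\sqrt{\rho/\eta}\,\log(\ell/\delta))$. It returns a unit vector $z$ which satisfies $z^TMz\ge\lambda_{\max}(M)-\eta$ with probability at least $1-\delta$.*

**Corollary 1.** *For $0<\eta\le\rho$, one can compute in time $O(m\sqrt{\rho/\eta}\,\log(n/\delta))$ a unit vector $u\in\mathbb C^n$ which satisfies (3) with probability at least $1-\delta$.*

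**Proof.** For $z=(\mathcal R(u),\mathcal I(u))$ we have $\|z\|=\|u\|$ and $u^HAu=z^TQz$, where

$$
Q=\begin{pmatrix}\mathcal R(A)&-\mathcal I(A)\\ \mathcal I(A)&\mathcal R(A)\end{pmatrix}
$$

is symmetric. Thus $\|Q\|=\|A\|$ and $\lambda_{\min}(Q)=\lambda_1$. Apply Theorem 2 with $M=-Q$ and $N=4m$. $\square$

## 3. Nesterov's Accelerated Gradient Method and Complexity

It remains to solve $(\mathrm C_\eta)$ approximately. Following [9], we write $\Omega=K_1\cup K_2$ with

$$
K_1=\{q_2\le q_1\le0\},\qquad K_2=\{q_1\le q_2\le0\}.
$$

On $K_j$, the function $F$ equals the quadratic $F_j$.

The difference $q_2-q_1=2\mathcal R(c^Hw)+d+1$ is affine, and $c\ne0$ because concentric balls are nested. So $K_j$ is the part of the ball $\Omega_j$ on one side of the hyperplane $\Pi=\{q_1=q_2\}$. The two caps have the common base

$$
D=\Omega_1\cap\Pi=\Omega_2\cap\Pi ,
$$

which is a ball in $\Pi$. It is nonempty, since the two boundary spheres meet under Assumptions 1 and 2. Let $P_K$ denote the projection onto a closed convex set $K$.

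**Lemma 2.** *For $y\in\mathbb C^n$ and $j=1,2$,*

$$
P_{K_j}(y)=\begin{cases}P_{\Omega_j}(y)&\text{if this point lies in }K_j,\\ P_D(y)&\text{otherwise.}\end{cases}
$$

*This point can be computed in $O(n)$ time.*

**Proof.** Let $p=P_{\Omega_j}(y)$ and $z=P_{K_j}(y)$. If $p\in K_j$, then $z=p$. Otherwise the segment $[z,p]\subseteq\Omega_j$ meets $\Pi$ at a point $z'\in D\subseteq K_j$. Since $\|p-y\|\le\|z-y\|$, convexity of the norm gives $\|z'-y\|\le\|z-y\|$. By uniqueness of the projection, $z=z'\in D$, and so $z=P_D(y)$.

For the cost, let $[y]_r=y$ if $\|y\|\le r$ and $[y]_r=ry/\|y\|$ otherwise. The center of $D$ is $a=-(d+1)c/(2\|c\|^2)$, and the projections onto the three balls are

$$
P_{\Omega_1}(y)=[y]_1,\qquad P_{\Omega_2}(y)=-c+[y+c]_{\sqrt{\|c\|^2-d}},\qquad P_D(y)=a+\Big[y-\frac{\mathcal R(c^Hy)}{\|c\|^2}\,c\Big]_{\sqrt{1-\|a\|^2}} .
$$

Each takes $O(n)$ time. $\square$

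We use Nesterov's method [14] in its standard projected form.

**Theorem 3** ([15]; [16], Theorem 10.34). *Let $G$ be a convex function on a Euclidean space with $L$-Lipschitz gradient, and let $x^*$ minimize $G$ over a closed convex set $K$. Starting from any point $x_0=y_0$ and from $\theta_0=1$, set*

$$
x_{k+1}=P_K\Big(y_k-\frac{\nabla G(y_k)}L\Big),\quad
\theta_{k+1}=\frac{1+\sqrt{1+4\theta_k^2}}2,\quad
y_{k+1}=x_{k+1}+\frac{\theta_k-1}{\theta_{k+1}}(x_{k+1}-x_k). \tag{5}
$$

*Then $G(x_k)-G(x^*)\le 2L\|x_0-x^*\|^2/(k+1)^2$ for all $k\ge1$.*

**Algorithm 1.** Input: $A,b,c,d,\rho,\epsilon,\delta$.

1. Put $\eta=\epsilon/2$, compute $u$ by Corollary 1, and put $\gamma=\eta-u^HAu$.
2. For $j=1,2$, run $k=\lceil5\sqrt{\rho/\epsilon}\,\rceil$ steps of (5) with $G=F_j$, $K=K_j$, $L=6\rho$ and $x_0=0$. Of the two final iterates, let $x$ be the one with the smaller value of $F$.
3. Compute $w_\pm$ from (1) and (2). Output the one with the smaller value of $f$.

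We can now prove the main result.

**Theorem 4** (Theorem 5 of [1]). *Let $\lambda_1<0$, and let Assumptions 1 and 2 hold. Algorithm 1 runs in time*

$$
O\Big(m\sqrt{\frac\rho\epsilon}\,\log\frac n\delta\Big)
$$

*and returns a point $\tilde w$ that satisfies both ball constraints. With probability at least $1-\delta$,*

$$
f(\tilde w)\le\operatorname{val}(\mathrm{UCDT})+\epsilon .
$$

*The implied constant is absolute. In particular, it does not depend on $b$, $c$ or $d$.*

**Proof.** Step 1 takes the stated time by Corollary 1. The gradients are

$$
\nabla F_1(w)=2(A+\gamma I)w+2b,\qquad \nabla F_2(w)=\nabla F_1(w)+2\gamma c .
$$

By Lemma 2, each of the $2k$ iterations in Step 2 therefore costs $O(m)$. Step 3 also costs $O(m)$. The point $x$ lies in $K_1\cup K_2=\Omega$, so $\tilde w\in\Omega$ by Lemma 1.

With probability at least $1-\delta$, inequality (3) holds, and then $F_1$ and $F_2$ are convex. Their gradients are $6\rho$-Lipschitz, because $\|A+\gamma I\|\le2\rho+\eta\le3\rho$. Both caps lie in the unit ball, so by Theorem 3 run $j$ minimizes $F_j$ over $K_j$ to within

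$$
\frac{12\rho}{(k+1)^2}\le\frac{12\epsilon}{25}<\eta .
$$

Since $F=F_j$ on $K_j$, we get $F(x)\le\operatorname{val}(\mathrm C_\eta)+\eta$. Theorem 1 gives $f(\tilde w)\le\operatorname{val}(\mathrm{UCDT})+\epsilon$. $\square$

**Remark 1.** Theorem 1 also gives the exactness of the lifted problem (C) of [1]. That problem minimizes $f(w)+\lambda_1(t-\|w\|^2)$ subject to

$$
\|w\|^2\le t\le\min\{1,\,-2\mathcal R(c^Hw)-d\}=\|w\|^2-q(w).
$$

A feasible $t$ exists exactly when $w\in\Omega$. As $\lambda_1<0$, the best $t$ is the largest one, and the objective becomes $f-\lambda_1q$. This is $(\mathrm C_0)$.

**Remark 2.** The recovery formula in Theorem 2 of [1] is derived for an exact eigenvector and an exact minimizer of (C), whereas the algorithm produces only approximations of both. Lemma 1 assumes neither kind of exactness, so (4) applies directly to the computed vectors.

## 4. Numerical Example

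A one-dimensional instance, which can be checked by hand, shows the roles of Step 3 and of the complex field. Let $n=1$, $A=-1$, $c=-1$, $d=0$ and $b=\frac12+i\beta$ with $\beta\ge0$. Then $\Omega$ is the intersection of the unit discs centered at $0$ and $1$. Take $\eta=0$, so that $\gamma=1$ and $v=\pm i$. For $w=\xi+i\zeta$,

$$
f(w)=-|w|^2+\xi+2\beta\zeta,\qquad F(w)=\Big|\xi-\frac12\Big|-\frac12+2\beta\zeta .
$$

The vertical chord $\xi=\frac12$ ends at the corners $\frac12\pm\frac{\sqrt3}2i$ of $\Omega$, where $f=F=-\frac12\pm\sqrt3\,\beta$. The lower corner minimizes both $F$ and $f$ on $\Omega$.

*Step 3 is needed.* For $\beta=0$, the point $x=\frac12$ minimizes $F$, but $f(x)=\frac14$. Step 3 moves it to a corner, where $f=-\frac12$.

*The two ends must be compared.* For $\beta>0$ and small $\tau>0$, the point $x=\frac12+(\tau-\frac{\sqrt3}2)i$ is within $2\beta\tau$ of optimal for $F$. The lower end of its chord is optimal, while the upper end is worse by $2\sqrt3\,\beta$, however small $\tau$ is.

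*The complex field is needed.* For $\beta=0$ and real $w$, the feasible set is $[0,1]$. There $\min f=0$ but $\min F=-\frac12$, so Theorem 1 fails over the reals.

## 5. Conclusions

We have reproved the linear-time theorem of [1] for the complex problem UCDT, with the same running time and no additional assumption. Beyond the convergence bounds for the Lanczos and Nesterov methods, the proof uses two elementary facts. The function $f-(v^HAv)\,q$ is affine along any unit direction $v$ with $\mathcal R(c^Hv)=0$, and a projection onto a cap is a projection onto one of two balls. The argument does not cover the real two-ball problem, where the rotation (1) is not available.

## References

1. Xu, Z.; Ma, C.; Yang, M. Linear-time algorithm for complex uniform CDT subproblem based on hidden convexity. MDPI, published 14 July **2026**.
2. Flippo, O.E.; Jansen, B. Duality and sensitivity in nonconvex quadratic optimization over an ellipsoid. *Eur. J. Oper. Res.* **1996**, *94*, 167–178.
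3. Hazan, E.; Koren, T. A linear-time algorithm for trust region problems. *Math. Program.* **2016**, *158*, 363–381; arXiv:1401.6757.
4. Ho-Nguyen, N.; Kılınç-Karzan, F. A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM J. Optim.* **2017**, *27*, 1485–1512; arXiv:1603.03366.
5. Wang, J.; Xia, Y. A linear-time algorithm for the trust region subproblem based on hidden convexity. *Optim. Lett.* **2017**, *11*, 1639–1646.
6. Wang, A.L.; Kılınç-Karzan, F. The generalized trust region subproblem: Solution complexity and convex hull results. *Math. Program.* **2022**, *191*, 445–486; arXiv:1907.08843.
7. Celis, M.; Dennis, J.; Tapia, R. A trust region strategy for nonlinear equality constrained optimization. In *Numerical Optimization 1984*; SIAM: Philadelphia, PA, USA; pp. 71–82.
8. Bienstock, D. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.* **2016**, *26*, 488–498.
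9. Kelly, S.; Ouyang, Y.; Yang, B. A note on semidefinite representable reformulations for two variants of the trust-region subproblem. *Oper. Res. Lett.* **2023**, *51*, 695–701.
10. Burer, S. A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints. *Math. Program.* **2025**, *211*, 157–179.
11. Jeyakumar, V.; Li, G. Trust-region problems with linear inequality constraints: Exact SDP relaxation, global optimality and robust optimization. *Math. Program.* **2014**, *147*, 171–206.
12. Beck, A.; Eldar, Y. Strong duality in nonconvex quadratic optimization with two quadratic constraints. *SIAM J. Optim.* **2006**, *17*, 844–860.
13. Kuczyński, J.; Woźniakowski, H. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* **1992**, *13*, 1094–1122.
14. Nesterov, Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Sov. Math. Dokl.* **1983**, *27*, 372–376.
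15. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
16. Beck, A. *First-Order Methods in Optimization*; SIAM: Philadelphia, PA, USA, 2017.
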